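# POMDPs with Few α Vectors: Hardness of Planning and an Occupancy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based POMDP algorithms often succeed with very few α vectors, which suggests that planning is easy whenever the optimal value function has a small representation. We show that this is false, assuming the security of the NTRU cryptosystem. It fails even when there is only one observation and the representation is exact on the entire belief simplex. If NTRU requires exponential time, polynomial-time planning is impossible even with polylogarithmically many α vectors and a polylogarithmic horizon. This contrasts with the classical guarantee for exact value iteration, which is polynomial when the number of observations is fixed and every iterate is small. We also show that a different kind of compactness does suffice: planning is polynomial in the number of points needed to approximate the beliefs under discounted occupancy.

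## 1 INTRODUCTION

Planning in partially observable Markov decision processes (POMDPs) is intractable in general, even approximately [Papadimitriou and Tsitsiklis, 1987, Lusena et al., 2001]. Point-based algorithms nevertheless handle large problems, and their solutions are strikingly small. [Smith and Simmons, 2005] report a policy with 3,199 α vectors for a problem with 102,401 states. There are two natural explanations.

The first is that few *beliefs* matter. Error bounds follow from the spacing of a sample of the reachable beliefs [Pineau et al., 2003], and the spacing may widen with depth [Smith and Simmons, 2005]. Planning is polynomial in the covering number of the reachable beliefs [Hsu et al., 2007]. These measures treat likely and unlikely beliefs alike. Smith and Simmons asked for an analysis based on *discounted occupancy*, which accounts for probability.

The second is that few *α vectors* matter. One vector can be optimal over a large region, so the optimal value function $V^*$ may be simple even when the reachable beliefs are hard to cover. Infinite-horizon problems in which $V^*$ has finitely many vectors have been studied since [Sondik, 1978]. One would like a planner whose running time is polynomial in that number. To our knowledge, whether one exists has remained open.

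Our main result rules out the second explanation as a general principle. Such a planner would recover NTRU keys of dimension $d$ in time $2^{O(\sqrt{d\log d})}$, whereas the known attacks take time exponential in $d$. This holds even if the planner handles only POMDPs with one observation and only approximates the value at one belief. When many observations are allowed, we also obtain hardness from $\mathrm{NP}\ne\mathrm{RP}$.

The rest of the paper strengthens the first explanation with a convergence bound in terms of discounted occupancy.

## 2 POMDP BACKGROUND

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$, rewards $R(s,a)$, a discount factor $\gamma<1$, and an initial belief $b_0$. We write $T^{a,z}(s,s')=\Pr(s',z\mid s,a)$ and call $D=1/(1-\gamma)$ the *horizon*. The POMDP is *blind* if $|\mathcal Z|=1$.

Beliefs are row vectors in the simplex $\Delta$, and we identify a state with the belief concentrated on it. We extend each function $V$ on $\Delta$ to nonnegative vectors by $V(cb)=cV(b)$ for $c\ge0$. The Bellman update is then

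$$HV(b)=\max_a\Big[R(b,a)+\gamma\sum_z V(bT^{a,z})\Big].\tag{1}$$

It is monotone and a max-norm contraction, and its unique bounded fixed point is $V^*$. A policy $\pi$ has value $J^\pi$ and regret $V^*(b_0)-J^\pi(b_0)$.

Let $N(V)$ be the smallest size of a set $\Gamma$ such that

$$V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b\quad\text{for every }b\in\Delta.\tag{2}$$

An increasing affine change of the rewards preserves $N(V^*)$.

A *planner* receives a rational POMDP with rewards in $[0,1]$ and a precision $\epsilon$. It must estimate $V^*(b_0)$ within $\epsilon$, with probability at least $2/3$. An efficiently executable policy with regret $\epsilon/2$ gives such an estimate by simulation, so our lower bounds also apply to finding policies. A planner is *output-polynomial* if its running time is polynomial in the input size, $D$, $1/\epsilon$ and $N(V^*)$.

## 3 PLANNING WITH FEW α VECTORS

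There is a good reason to hope for an output-polynomial planner. The function $HV$ has at most $|\mathcal A|N(V)^{|\mathcal Z|}$ candidate vectors, and linear programming removes the redundant ones. For fixed $|\mathcal Z|$, exact value iteration is therefore polynomial in the size of its largest iterate. The witness and incremental pruning algorithms refine this guarantee [Littman et al., 1995, Cassandra et al., 1997].

Earlier negative results do not settle whether the size of the limit is enough. The closest is that of [Littman et al., 1995]: with many observations, listing the vectors of one exact update is hard even when the list is short. That result does not concern the value at a given belief, which is easy to compute for one update. Planning remains hard when the optimal policy visits few beliefs [Hsu et al., 2007], but that condition does not control $V^*$ elsewhere. Hardness with linear value functions is known for exponentially large MDPs with given features [Kane et al., 2022]. Here the model is explicit, and (2) must hold at every belief, reachable or not.

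### 3.1 NEW HARDNESS RESULTS

We build a POMDP whose value function contains a secret key. Searching for the key would normally create exponentially many vectors. We add actions whose vectors dominate almost all of them, provided that the key already appears in the values being backed up. At the fixed point it does.

Three ideas from cryptography influenced the construction. Decryption keys yield short proofs that are hard to find [Krajíček and Pudlák, 1998]. A long secret linear form can be written as a short sum of entries from large public tables, as in [Yu and Zhang, 2016]. Using a key to refresh its own encoding resembles bootstrapping [Gentry, 2009].

#### 3.1.1 Register Programs

It is convenient to describe backups directly. An *instruction* on a finite set of registers $\mathcal R$ is a map $x\mapsto r+Mx$ on $\mathbb R^{\mathcal R}$, where $M$ is nonnegative with row sums at most one. Instructions can copy, average, add constants and overwrite with constants. They preserve the coordinatewise order, which we call *domination*.

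A *program* is a sequence $\mathcal I_1,\dots,\mathcal I_L$ of finite nonempty sets of instructions. A start vector $x^0$ generates the sets

$$X_0=\{x^0\},\qquad X_t=\{I(x): I\in\mathcal I_t,\ x\in X_{t-1}\}.\tag{3}$$

Given a program, $\gamma\in(0,1)$ and $\Lambda>0$, define a blind POMDP as follows. Its states are the pairs $(t,e)$ with $1\le t\le L$ and $e\in\mathcal R$, together with an absorbing sink of reward zero. We call $t$ the *layer* and identify layer $0$ with layer $L$.

There is an action $(t,I)$ for each $I=(r,M)\in\mathcal I_t$. In state $(t,e)$ it leads to $(t-1,e')$ with probability $M(e,e')$, and otherwise to the sink. Its reward there is

$$\gamma^t r(e)+\Lambda\Big(1-\gamma\sum_{e'}M(e,e')\Big).\tag{4}$$

In every other layer it leads to the sink with reward zero. Note that this POMDP does not depend on $x^0$.

**Lemma 1.** *Suppose some start vector $x^0$ has the following properties:*

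*(a) $\gamma^{-L}x^0$ belongs to $X_L$ and dominates all of $X_L$;*

*(b) all entries of all vectors in $X_1,\dots,X_L$ are at least $-\Lambda$;*

*(c) each $X_t$ has at most $K$ maximal elements.*

*Then $N(V^*)\le LK$, and $V^*((L,e))=\Lambda+x^0(e)$ for every register $e$.*

*Proof.* For $1\le t\le L$ and $x\in X_t$, let $\alpha_{t,x}$ equal $\Lambda+\gamma^t x$ on layer $t$ and zero elsewhere. These vectors are nonnegative by (b). Let $W(b)=\max_{t,x}\alpha_{t,x}\cdot b$.

After action $(t,I)$, the belief is supported on layer $t-1$ and the sink. By nonnegativity, the maximum defining $W$ at that belief can be restricted to the vectors $\Lambda+\gamma^{t-1}x$ with $x\in X_{t-1}$. For $t=1$ this uses (a). Backing up such a vector gives zero outside layer $t$. On layer $t$ it gives

$$\gamma^t r+\Lambda(\mathbf 1-\gamma M\mathbf 1)+\gamma M(\Lambda\mathbf 1+\gamma^{t-1}x)=\Lambda\mathbf 1+\gamma^t I(x).\tag{5}$$

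The backed-up vector is thus $\alpha_{t,I(x)}$. Maximizing over $t$, $I$ and $x$ shows that $HW=W$, so $W=V^*$. Only maximal elements of each $X_t$ are needed, which gives the count. The values in layer $L$ follow from (a). $\square$

Like the masked vectors of [Smith and Simmons, 2005], each $\alpha_{t,x}$ serves a single face of the simplex. This is why the counts for different layers add rather than multiply.

#### 3.1.2 A Key That Certifies Itself

We work in the ring $\mathbb Z_q[\xi]/(\xi^d-1)$, where $6d+2<q\le16d$ and $3\nmid q$. Coefficients are indexed modulo $d$. A polynomial is *ternary* if its coefficients lie in $\{-1,0,1\}$.

**NTRU key recovery.** *Given $d$, $q$ and an invertible $h$, with the promise that $(1+3f)h=g$ for some ternary $f$ and $g$, find $g$.*

This is the key recovery problem of [Hoffstein et al., 1998], with the normalization of [Hoffstein and Silverman, 2001], restricted to invertible $g$. Moduli linear in $d$ are far below the range where NTRU is known to weaken [Ducas and van Woerden, 2021]. We need only worst-case hardness.

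Fix $1\le\ell\le d$. Partition the indices into nonempty blocks $B_1,\dots,B_\ell$ of size at most $\lceil d/\ell\rceil$. A *test* is a pair $\kappa=(k,w)$ with $w\in\{-1,0,1\}^{B_k}$. The number $m$ of tests satisfies $3^{d/\ell}\le m\le\ell\,3^{\lceil d/\ell\rceil}$.

For a fixed index $j$ and a ternary $y$, define modulo $q$

$$F(y)=\frac{h^{-1}y-1}{3},\qquad \phi_\kappa(y)=\sum_{i\in B_k}w_iF(y)_{j-i}=a_\kappa+\sum_{i=0}^{d-1}a_{\kappa,i}\,y_i.\tag{6}$$

The coefficients on the right can be computed from $h$ and $j$. A residue is *small for $\kappa$* if it has an integer representative of absolute value at most $|B_k|$. We say that $y$ *passes* $\kappa$ if $\phi_\kappa(y)$ is small for $\kappa$. The $\ell$ tests $(k,g|_{B_k})$ are the *key tests*.

**Lemma 2.** *The key $g$ passes every test. If a ternary $y$ passes the key tests, then $y_j=g_j$.*

*Proof.* The first statement holds because $F(g)=f$ is ternary. For the second, summing the key tests gives $(gF(y))_j\equiv c\pmod q$ for an integer $|c|\le d$. In the ring,

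$$g+3gF(y)=gh^{-1}y=y+3fy.$$

Hence $g_j+3c\equiv y_j+3(fy)_j\pmod q$. Over the integers $|(fy)_j|\le d$, so the two sides differ by at most $6d+2<q$ and must be equal. Reducing modulo 3 gives $y_j=g_j$. $\square$

#### 3.1.3 The Program

A *claim* is a pair $(j,v)$ with $v\in\{-1,0,1\}$. It is *true* if $g_j=v$. The program has the following registers:

- $\mathrm{hint}(j,v)$, $\mathrm{out}(j,v)$ and $\mathrm{guide}(j,v)$ for each claim;
- a single register $\mathrm{score}$;
- $\mathrm{test}(\kappa,c)$ for each test $\kappa$ and each $c\in\mathbb Z_q$.

The guide, score and test registers are the *work registers*. To *arm* $\kappa$ is to set $\mathrm{test}(\kappa,c)$ to $0$ if $c$ is small for $\kappa$, and to $-\Lambda$ otherwise. To *disarm* $\kappa$ is to set all its registers to $0$.

The program runs Algorithm 1 once for each of the $3d$ claims. A last instruction copies out to hint and sets out to zero. The length is therefore $L=3d(\ell+d+2)+1$. Let $n_k=|B_1|+\dots+|B_k|$, with $n_0=0$, and set

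$$\theta=\frac1{4d^2},\quad \sigma=\theta(1-\theta)^d,\quad \gamma=1-\frac{\sigma}{4L},\quad \mu=\frac{\gamma^{-L}}{1+\sigma},\quad \Lambda=\frac{6m}{\sigma}.\tag{7}$$

We will use three inequalities:

$$\gamma^{-L}\le2,\qquad 1-\mu\ge\sigma/3,\qquad (1+1/d)(1-\theta)^d\ge1+\sigma.\tag{8}$$

The first two follow from $\gamma^L\ge1-\sigma/4$, which gives $\gamma^L(1+\sigma)\ge1+\sigma/2$. The third follows from $(1+1/d-\theta)(1-\theta)^d\ge(1+\frac3{4d})(1-\frac1{4d})\ge1$.

---

**Algorithm 1.** The round for claim $(j,v)$.

Each choice below is one instruction. Registers that are not mentioned keep their values.

1. For $k=1,\dots,\ell$, choose one of:
   - **select** $w$, for any $w\in\{-1,0,1\}^{B_k}$. Arm $(k,w)$ and set
     $\mathrm{score}\leftarrow\frac{n_{k-1}}{n_k}\,\mathrm{score}+\frac1{n_k}\sum_{i\in B_k}\mathrm{hint}(i,w_i)$.
   - **reset**. Disarm all tests and set $\mathrm{score}\leftarrow-1/n_k$.
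2. Choose one of:
   - **prove**. Arm all tests, set $\mathrm{score}\leftarrow\mathrm{hint}(j,v)$, and copy hint to guide.
   - **defer**. Disarm all tests, set $\mathrm{score}\leftarrow\mathrm{hint}(j,v)-\theta$, and set every guide register to $\mathrm{hint}(j,v)$.
   - **relax**. Set $\mathrm{score}\leftarrow\mathrm{score}-1$ and set every guide register to $0$.
3. For $i=0,\dots,d-1$, choose $y_i\in\{-1,0,1\}$, with $y_j=v$ required. Set
   $\mathrm{score}\leftarrow(1-\theta)\,\mathrm{score}+\theta\,\mathrm{guide}(i,y_i)$,
   and for all $\kappa,c$ set $\mathrm{test}(\kappa,c)\leftarrow\mathrm{test}(\kappa,c+a_{\kappa,i}y_i)$.
4. Set $\mathrm{out}(j,v)\leftarrow\mu\,\mathrm{score}+\frac{1-\mu}{m}\sum_\kappa\mathrm{test}(\kappa,a_\kappa)$, and set the work registers to $0$.

---

Every instruction has the required form, and the program uses only the public key. After step 3, $\mathrm{test}(\kappa,a_\kappa)$ equals $-\Lambda$ if $\kappa$ was armed and $y$ fails it. Otherwise it equals $0$.

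Informally, *prove* supports a claim by exhibiting the key, and it is the source of exponentially many vectors. When the claim is true, *defer* dominates the failed attempts. When the claim is false, *relax* dominates them while tracking only the key tests.

The secret enters only through the start vector used in the analysis. Let $x^0$ have $\mathrm{hint}(j,v)=-1$ for each false claim, and $0$ in every other register.

**Lemma 3.** *Run the round for $(j,v)$ from a single vector whose hint and work registers agree with $x^0$. After each instruction, the reachable set has at most $q^\ell+3$ maximal elements. At the end it has a greatest element, in which $\mathrm{out}(j,v)$ is $0$ if the claim is true and $-\gamma^{-L}$ if it is false.*

*Proof.* Before step 4, reachable vectors differ only in their work registers, and these are never positive.

*Step 1.* Selecting $g|_{B_1},\dots,g|_{B_k}$ gives score $0$ and arms the first $k$ key tests. By induction, any other sequence of $k$ choices gives score at most $-1/n_k$. Its result is dominated by the result of choosing *reset* as the $k$-th instruction. There are thus at most two maximal vectors. Since instructions preserve domination, we need to follow only these two.

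*Step 2.* The instructions *prove* and *defer* overwrite all the work registers, so each gives one vector. The instruction *relax* gives two, which we call the *key* branch and the *reset* branch.

*Step 3.* After $n$ symbols of $y$ have been chosen, three of the four branches have the following form.

| Branch | score | every guide register | armed tests |
|---|---|---|---|
| defer | $\mathrm{hint}(j,v)-\theta(1-\theta)^n$ | $\mathrm{hint}(j,v)$ | none |
| reset | $-(1+1/d)(1-\theta)^n$ | $0$ | none |
| key | $-(1-\theta)^n$ | $0$ | the key tests |

The first two rows do not depend on the chosen symbols. The third depends on them only through the residues $\sum_{i<n}a_{\kappa,i}y_i$ of the $\ell$ key tests. These branches therefore contribute at most $q^\ell+2$ vectors.

It remains to consider the prove branch. Suppose the claim is true. Choosing the first $n$ symbols of $g$ gives one vector, with score $0$. Any other choice reads a guide value of $-1$ at least once, so its score is at most $-\theta(1-\theta)^{n-1}$. The defer vector has a larger score, and its guide and test registers are all $0$. It therefore dominates.

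Suppose instead that the claim is false. The prove score starts at $-1$, so it is now at most $-(1-\theta)^n$. Compare the prove vector with the key vector for the same symbols. They agree on the key tests. The key vector has at least the same score, and it is $0$ in all remaining work registers. It therefore dominates. In both cases there are at most $q^\ell+3$ maximal vectors.

*Step 4.* The resulting vectors differ only in $\mathrm{out}(j,v)$, so one of them is greatest. If the claim is true, the prove branch with $y=g$ gives $0$ by Lemma 2, and no branch gives more.

If the claim is false, the defer branch gives $-\mu(1+\sigma)=-\gamma^{-L}$. The reset branch gives no more, by (8). In the key branch $y_j=v\ne g_j$, so an armed test fails by Lemma 2. Its output is at most

$$-(1-\mu)\Lambda/m\le-2\le-\gamma^{-L}.$$

The prove branch is dominated by the key branch. $\square$

#### 3.1.4 Hardness with One Observation

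**Theorem 1.** *Let $d\ge15$ and $1\le\ell\le d$. From any NTRU instance one can construct, deterministically in time $2^{O(d/\ell)}d^{O(1)}$, a blind POMDP with rewards in $[0,1]$ such that*

$$3^{d/\ell}\le|\mathcal S|\le3^{d/\ell}d^{O(1)},\qquad|\mathcal A|\le|\mathcal S|,\qquad D=O(d^4),\qquad N(V^*)=O(d^2q^\ell).\tag{9}$$

*The key can be read off from estimates of $V^*$, accurate to $1/|\mathcal S|$, at $3d$ designated states.*

*Proof.* We check the hypotheses of Lemma 1 for the program above and the start vector $x^0$.

Apply Lemma 3 to the rounds in order. By monotonicity, it suffices to start each round from the greatest vector left by the preceding one. This proves (c) with $K=q^\ell+3$. After the last instruction, the greatest vector has hint value $-\gamma^{-L}$ on false claims and $0$ in every other register. It equals $\gamma^{-L}x^0$, which proves (a).

Along any sequence of choices, the hints are unchanged until the last instruction. The guides stay in $[-1,0]$ and the score stays in $[-2,0]$. The test and out registers stay in $[-\Lambda,0]$. This proves (b).

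Lemma 1 now gives $N(V^*)\le L(q^\ell+3)$ and

$$V^*\big((L,\mathrm{hint}(j,v))\big)=\begin{cases}\Lambda&\text{if }g_j=v,\\ \Lambda-1&\text{otherwise.}\end{cases}\tag{10}$$

There are $L(mq+9d+1)+1$ states and at most $L(m+3)$ actions. Since $\sigma\ge3/(16d^2)$, we have $D=4L/\sigma=O(d^4)$ and $\Lambda\le32d^2m$. All numbers are rationals with $d^{O(1)}$ bits. This proves (9) and the time bound.

The rewards (4) lie in $[-\Lambda,\Lambda]$. Rescaling them to $[0,1]$ leaves a gap of $1/(2\Lambda)$ between the two known values in (10). Because $|\mathcal S|\ge18d^3m$ and $d\ge15$, this gap exceeds $4/|\mathcal S|$. $\square$

**Corollary 1.**

*(i) If blind POMDPs have an output-polynomial planner, then NTRU key recovery can be solved in randomized time $2^{O(\sqrt{d\log d})}$.*

*(ii) Suppose that, for some $a>0$, NTRU key recovery cannot be solved in randomized time $O(2^{ad})$. Then for every $c$ there is a $c'$ such that no planner runs in time $O(|\mathcal S|^c)$ on blind POMDPs with $|\mathcal A|\le|\mathcal S|$, $\epsilon=1/|\mathcal S|$, and*

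$$N(V^*),\ D\le(\log|\mathcal S|)^{c'}.\tag{11}$$

*Proof.* Run the planner $O(\log d)$ times at each designated state and take medians. For (i), choose $\ell=\lceil\sqrt{d/\log d}\,\rceil$. Every quantity in (9) is then $2^{O(\sqrt{d\log d})}$.

For (ii), choose $\ell$ constant. Then $d=O(\log|\mathcal S|)$, so (11) holds for a suitable $c'$. The key is recovered in time $2^{O((c+1)d/\ell)}d^{O(1)}$, which is $O(2^{ad})$ once $\ell$ is large enough. $\square$

#### 3.1.5 Hardness with Many Observations

With many observations, a weaker assumption suffices and the construction needs no cycles. The idea of leaving one undominated vector among exponentially many comes from [Littman et al., 1995]. We arrange for that vector to determine the value at $b_0$.

**Theorem 2.** *If general POMDPs have an output-polynomial planner, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* By [Valiant and Vazirani, 1986], it suffices to decide satisfiability in randomized polynomial time for CNF formulas with at most one solution. Take such a formula with $n$ variables and $m\ge2$ nonempty clauses, and let $\gamma=1-1/(2m)$.

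Layer $t\le m+1$ has a state $(t,c,\lambda)$ for each clause $c$ and each literal $\lambda$ of $c$. A final layer has one state per literal. Initially $t=1$, the clause is uniform, and $\lambda$ is its first literal. As before, an action used in the wrong layer leads to the sink. Rewards are zero and observations are blank unless stated otherwise.

- In layer $t\le m$, the agent names a literal of clause $t$. It replaces $\lambda$ if $c=t$, and the state advances one layer.
- In layer $m+1$, the agent may *bet* on a clause. It receives $m-1$ if that clause is $c$, and moves to the sink. Alternatively it may *reveal*, moving to state $\lambda$ and observing only the variable of $\lambda$.
- In the final layer, the agent names a literal, receives $1/\gamma$ if it is $\lambda$, and moves to the sink.

Every policy's vector is nonnegative and supported on one layer. The final layer needs $2n$ vectors. In layer $m+1$, a bet gives $(m-1)\mathbf 1_c$, where $\mathbf 1_c$ indicates the states of clause $c$. The undominated reveal vectors correspond to assignments $y$, and indicate the states whose literal is true under $y$.

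If $y$ satisfies at most $m-1$ clauses, its vector is dominated by a convex combination of bets. Layer $m+1$ therefore needs at most $m+1$ vectors. In layer $t\le m$, the backups of a given vector differ only on the states of clause $t$, where each is constant. One of them dominates the others, so the count does not grow. Hence $N(V^*)\le(m+1)^2+2n$.

If the formula is satisfiable, naming true literals earns $\gamma^m$. Otherwise only bets are needed, and the value is $\gamma^m(1-1/m)$. Since $\gamma^m\ge1/2$, the gap is inverse polynomial after rescaling the rewards. $\square$

### 3.2 CONSEQUENCES FOR ALGORITHM DESIGN

Under the NTRU assumption, no rule for selecting points, pruning vectors or improving controllers can guarantee time polynomial in the size of $V^*$. The result also covers algorithms that use no α vectors at all. In particular, exact value iteration on these instances must pass through functions superpolynomially larger than their limit.

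The difficulty lies in finding the representation. For fixed $|\mathcal Z|$, checking one is easy. Given a proposed vector set with value function $V$, we can enumerate the vectors of $HV$ and compute $\|HV-V\|_\infty$ by linear programming. This certifies

$$\|V-V^*\|_\infty\le D\,\|HV-V\|_\infty.\tag{12}$$

Rounding the vectors of $V^*$ to precision $\eta$ gives a residual of at most $2\eta$. When $N(V^*)$ is polynomial, approximate upper and lower bounds therefore both have short certificates. A polynomial-time many-one reduction from SAT to a value gap on such instances would imply $\mathrm{NP}=\mathrm{coNP}$. This explains why Theorem 1 starts from a cryptographic problem.

Our instances are artificial and use precision $1/|\mathcal S|$. They do not suggest that the usual benchmarks are hard. They show that a small final vector set is not enough to explain why a benchmark is easy.

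## 4 CONVERGENCE UNDER DISCOUNTED OCCUPANCY

This section returns to the compactness of the beliefs, and is independent of §3. The *discounted occupancy* of a policy is

$$d^\pi(b)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(b_t=b\mid b_0,\pi).\tag{13}$$

Let $\operatorname{dist}$ denote 1-norm distance. Define $Q(\delta)$ to be the smallest size of a set $\mathcal B\subseteq\Delta$ such that

$$E_{b\sim d^\pi}[\operatorname{dist}(b,\mathcal B)]\le\delta\quad\text{for every policy }\pi.\tag{14}$$

Any $\delta$-cover of the reachable beliefs satisfies (14). If the spacing at depth $t$ is instead $\delta\gamma^{-pt}$ with $0\le p<1$, as discounted reachability allows, then (14) holds with right side $\delta(1-\gamma)/(1-\gamma^{1-p})$. Unlike those conditions, (14) lets $\mathcal B$ omit regions that every policy is unlikely to enter.

The set $\mathcal B$ need not be known. Algorithm 2 uses optimistic exploration, as in [Kakade et al., 2003, Zhang et al., 2014], with an upper bound made of Lipschitz cones, as in [Fehr et al., 2018]. Values $u$ on a point set $P$ define

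$$U(b)=\min\Big\{D,\ \min_{p\in P}\big[u(p)+D\|b-p\|_1\big]\Big\}.\tag{15}$$

---

**Algorithm 2.** $\pi=\text{occupancy-search}(K)$.

1. Set $P\leftarrow\{b_0\}$.
2. For $k=1,\dots,K$:
   - Starting from $u\equiv D$, repeat the sweep $u(p)\leftarrow HU(p)$ until $u(p)\le HU(p)+1/K$ for all $p\in P$.
   - Let $\pi_k$ be the one-step lookahead policy of $U$.
   - Draw $b^k\sim d^{\pi_k}$ by forward simulation and add it to $P$.
3. Return $\pi_k$ for a uniformly random $k$.

---

**Theorem 3.** *For rewards in $[0,1]$, Algorithm 2 uses an expected number of arithmetic operations polynomial in $|\mathcal S|$, $|\mathcal A|$, $|\mathcal Z|$, $D$ and $K$. For every $\delta>0$, its expected regret is at most*

$$11D^2\big(\delta+Q(\delta)/K\big).\tag{16}$$

*Proof.* A sweep is a $\gamma$-contraction on $u\in[0,D]^P$, so $O(D\log(2DK))$ sweeps suffice. Drawing $b^k$ takes at most $D$ steps in expectation. This proves the cost bound.

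Since $V^*$ is $D$-Lipschitz and $H$ is monotone, every sweep preserves $U\ge V^*$. On $\Delta$, the function $U$ is $D$-Lipschitz with values in $[0,D]$. Its homogeneous extension is $3D$-Lipschitz, because for $\|x\|_1\ge\|y\|_1>0$,

$$|U(x)-U(y)|\le D(\|x\|_1-\|y\|_1)+D\|y\|_1\Big\|\frac{x}{\|x\|_1}-\frac{y}{\|y\|_1}\Big\|_1\le3D\|x-y\|_1.$$

By (1), $HU$ is then $4D$-Lipschitz. Comparing $b$ with its nearest point in $P$ gives

$$U(b)-HU(b)\le5D\operatorname{dist}(b,P)+1/K.\tag{17}$$

Let $P_k$ be the point set used to compute $\pi_k$. Telescoping along that policy gives

$$V^*(b_0)-J^{\pi_k}(b_0)\le D\,E_{d^{\pi_k}}[U-HU]\le5D^2E_{d^{\pi_k}}[\operatorname{dist}(b,P_k)]+D/K.\tag{18}$$

We finish with a nearest-neighbor argument in the style of [Kulkarni and Posner, 1995]. Let $\mathcal B$ attain $Q(\delta)$. Assign each $b^k$ to a nearest point of $\mathcal B$, at distance $e_k$. By (14), $E[e_k]\le\delta$.

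At most $Q(\delta)$ samples are the first assigned to their point, and each of these has $\operatorname{dist}(b^k,P_k)\le2$. For any other sample, let $k'$ index the latest earlier sample assigned to the same point. Then $\operatorname{dist}(b^k,P_k)\le e_k+e_{k'}$, and each $k'$ is used at most once. Therefore

$$E\sum_{k=1}^K\operatorname{dist}(b^k,P_k)\le2K\delta+2Q(\delta).$$

Averaging (18) over $k$ proves (16). $\square$

Condition (14) cannot be restricted to an optimal policy. In a blind POMDP, a deterministic optimal policy follows a single path, and $O(D\log(2/\delta))$ points approximate its occupancy. The hard instances of Theorem 1 thus have both a small value function and a small set of beliefs that matter to the optimal policy.

## 5 CONCLUSION

We showed that a small, exact representation of the optimal value function does not make POMDP planning tractable. With one observation this follows from the hardness of NTRU key recovery, and with many observations it follows from $\mathrm{NP}\ne\mathrm{RP}$. For a fixed number of observations our lower bound is superpolynomial but not exponential. Whether a quasi-polynomial planner exists in that case remains open.

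We also showed that planning is polynomial in the number of points needed to approximate the discounted occupancy of every policy. This provides the probability-weighted convergence analysis that [Smith and Simmons, 2005] asked for.

## References

[Cassandra et al., 1997] A. Cassandra, M. Littman, and N. Zhang. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. *UAI*.

[Ducas and van Woerden, 2021] L. Ducas and W. van Woerden. NTRU fatigue: How stretched is overstretched? *ASIACRYPT*.

[Fehr et al., 2018] M. Fehr, O. Buffet, V. Thomas, and J. Dibangoye. ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. *NeurIPS*.

[Gentry, 2009] C. Gentry. Fully homomorphic encryption using ideal lattices. *STOC*.

[Hoffstein et al., 1998] J. Hoffstein, J. Pipher, and J. Silverman. NTRU: A ring-based public key cryptosystem. *ANTS*.

[Hoffstein and Silverman, 2001] J. Hoffstein and J. Silverman. Optimizations for NTRU. In *Public-Key Cryptography and Computational Number Theory*.

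[Hsu et al., 2007] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*.

[Kakade et al., 2003] S. Kakade, M. Kearns, and J. Langford. Exploration in metric state spaces. *ICML*.

[Kane et al., 2022] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*.

[Krajíček and Pudlák, 1998] J. Krajíček and P. Pudlák. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Information and Computation*, 140(1).

[Kulkarni and Posner, 1995] S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41(4).

[Littman et al., 1995] M. Littman, A. Cassandra, and L. Kaelbling. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical Report CS-95-19, Brown University.

[Lusena et al., 2001] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14.

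[Papadimitriou and Tsitsiklis, 1987] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3).

[Pineau et al., 2003] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.

[Smith and Simmons, 2005] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. *UAI*. arXiv:1207.1412.

[Sondik, 1978] E. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research*, 26(2).

[Valiant and Vazirani, 1986] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

[Yu and Zhang, 2016] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*.

[Zhang et al., 2014] Z. Zhang, D. Hsu, and W. S. Lee. Covering number for efficient heuristic-based POMDP planning. *ICML*.
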